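# Surrogate-Based Quadratic Programming with Small Entrywise Backward Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—A surrogate-based method is developed for convex quadratic programs with separable constraints, including support vector machine (SVM) training and positive semidefinite linear systems. After $\varepsilon^{-1/2}\,\mathrm{polylog}(n/(\varepsilon\delta))$ matrix-vector products, it returns the exact solution of a nearby convex program. Every entry of the $n\times n$ matrix is changed by at most a fraction $\varepsilon$ of itself, and the linear term by an arbitrarily small tolerance $\delta$. The bound contains no condition number, margin or penalty parameter. All coordinates are updated together, and no off-diagonal entry is ever read. The universal rate recently found for the normwise backward error of semidefinite systems therefore also holds, up to logarithms, entry by entry, under constraints, and with a positive semidefinite perturbation. The exponent $1/2$ is optimal for this guarantee.

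**Keywords**—surrogate; Kuhn-Tucker (KT) conditions; componentwise backward error; multiplicative update; support vector machine

## I. INTRODUCTION

Training an SVM means solving a convex quadratic program whose matrix may be very badly conditioned. Its entries, however, are seldom known to more than a few digits. This paper asks how many passes over the data are needed to solve *exactly* a program that agrees with the given one to a prescribed number of digits in every entry.

Vectors are columns, a prime denotes the transpose, $e$ is the vector of ones and $I$ is the identity. The product $\circ$ and the absolute value act entrywise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

For a kernel matrix $K$, a diagonal matrix $D$ of labels and a penalty $\beta$, the SVM of Mangasarian and Musicant [2] has the dual

$$\min_{u\ge0}\ \tfrac12u'Qu-e'u,\qquad Q=I/\beta+D(K+ee')D. \tag{1}$$

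Teng et al. [1] write $DKD=B'B$ and minimize a separable surrogate. Their update, a relative of that in [3], can be written as

$$u_j\leftarrow u_j\Big(1+\frac{(e-Qu)_j}{((Q+N)u)_j}\Big),\qquad N=|B|'|B|+ee'.$$

They prove that the KT conditions hold in the limit. The quotient in this update compares one residual with the magnitudes of the terms that produced it. Such quotients measure entrywise backward error [4], which suggests a finite-time version of their goal.

We consider the more general cost

$$F(x)=\tfrac12x'Qx-b'x+\sum_{j=1}^n\chi_j(x_j). \tag{2}$$

Here $Q\succeq0$ has a positive diagonal, and each $\chi_j$ is closed and convex with $\chi_j\ge\chi_j(0)=0$. This covers linear systems, nonnegativity constraints, boxes containing the origin and $\ell_1$ penalties.

The main result is Theorem 3. With $\varepsilon^{-1/2}\,\mathrm{polylog}(n/(\varepsilon\delta))$ products with $Q$, we find an exact minimizer of (2) for data $Q+E$ and $b+\Delta b$, where

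$$E=\varepsilon\,Q\circ C,\quad C\succeq0,\quad C_{jj}\le1,\qquad \max_j\frac{|\Delta b_j|}{\sqrt{Q_{jj}}}\le\delta\max_j\frac{|b_j|}{\sqrt{Q_{jj}}}. \tag{3}$$

By the Schur product theorem, (3) gives simultaneously

$$|E|\le\varepsilon|Q|,\qquad E\succeq0,\qquad \|E\|\le\varepsilon\|Q\|.$$

The closest earlier result is due to Dereziński, Nakatsukasa and Rebrova [5]. They obtain $\|E\|\le\varepsilon\|Q\|$ for semidefinite linear systems with $O(\varepsilon^{-1/2})$ products, which is optimal [6]. A normwise perturbation may fill in zeros, and it may change a diagonal entry by $n\varepsilon$ times its value even when the diagonal is constant.

An entrywise guarantee is available by solving with $Q+\varepsilon\operatorname{diag}(Q)$. After diagonal scaling this matrix can have condition number $n/\varepsilon$, and all bounds for it known to us contain a power of $n$. Preserving symmetry is a further requirement: symmetric and unstructured entrywise backward errors can be arbitrarily far apart [7]. Other scale-free methods require nonnegative data [8], [9], or depend on the best diagonally scaled condition number [10].

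Several tools are borrowed. The duality for diagonal surrogates is that of semidefinite relaxations [11]. Sketched matrix exponentials come from positive semidefinite programming [12], [13]. The inner iteration modifies Tseng's accelerated method [14] and uses Rademacher–Menshov chaining. The progress measure follows the idea of Ekeland's principle [15].

We work in exact real arithmetic. The diagonal of $Q$ is given, and convex minimizations in at most two scalar variables are taken to be exact.

## II. METHODOLOGY

A diagonal matrix $\Lambda\succeq Q$ defines a separable surrogate of $F$. Semidefinite duality gives

$$\min_{\Lambda}\,x'\Lambda x=\max\{x'(Q\circ C)x:\ C\succeq0,\ C_{jj}=1\}.$$

If $x$ has no zero entry, an optimal pair satisfies $\Lambda x=(Q\circ C)x$. Thus the well-conditioned matrix $Q+\varepsilon\Lambda$ acts on $x$ as an entrywise perturbation of $Q$, provided that $\Lambda$ is the best surrogate for that very $x$. We therefore optimize the solution and its surrogate together. The difficulty is that they must match in every coordinate, however small, although only randomized estimates are available.

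### A. The extended cost function

Let $0<\varepsilon,\delta\le1/2$, and put

$$\Theta=\max\{\Theta_0,\,n/(\varepsilon\delta)\},\quad L=100\ln\Theta,\quad \lambda=\varepsilon L^{-4},\quad \tau=L^{-10},\quad\theta=L^{-13},\quad\nu=\Theta^{-14}.$$

The absolute constant $\Theta_0$ is so large that $L$ exceeds every absolute constant below, and $\sqrt\Theta$ exceeds every fixed power of $L$ below.

If $b=0$, return $0$. Otherwise rescale the variables and the cost so that $Q_{jj}=1$ and $\max_j|b_j|=\Theta^2$. Statement (3) is invariant under this rescaling.

**Definition 1 (Prices).** Let $q_1,\dots,q_n$ be the columns of $Q^{1/2}$. They are unit vectors and are used only in the analysis. Define

$$S(w)=\sum_jw_jq_jq_j',\qquad P(w)=\operatorname{tr}\exp S(w),\qquad V(w)=\exp(S(w)/2).$$

The *price* of coordinate $j$ is $p_j(w)=\partial P/\partial w_j=\|V(w)q_j\|^2$. An *estimate* of $p$ is a vector $\tilde p$ with $|\tilde p-p|\le\theta p$.

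Let $\phi(\sigma)=\sigma^{1+1/L}$, applied entrywise to vectors. For $\Theta^{-11}\le\sigma\le\Theta$, this function and its derivatives satisfy

$$\tfrac12\le\phi(\sigma)/\sigma\le2,\qquad 0<\dot\phi(\sigma)\le2,\qquad \ddot\phi(\sigma)\ge\frac1{2L\sigma}. \tag{4}$$

For a vector $s>0$ of step sizes, define the jointly convex function

$$J(x,s)=\frac2\lambda F(x)+\sum_j\frac{x_j^2+L^2}{s_j}+P(\phi(s)).$$

### B. Surrogate for $J$

Fix a point $(x,s)$, a number $\eta\ge0$ and an estimate $\tilde p$ of $p(\phi(s))$. We linearize $P$ and charge a small friction for changing $s$:

$$c_j(\sigma)=\tilde p_j\big[\phi(\sigma)-\phi(s_j)+(\eta+4\theta)|\sigma-s_j|\big],$$

$$f(y,r)=\frac2\lambda\big(F(y)-F(x)\big)+\sum_j\Big[\frac{y_j^2+L^2}{r_j}-\frac{x_j^2+L^2}{s_j}+c_j(r_j)\Big].$$

The function $f$ is convex and $f(x,s)=0$. Put $g(d)=\min_{r>0}f(x+d,r)$ if $\max_j|x_j+d_j|\le\Theta^6$, and $g(d)=+\infty$ otherwise. Then

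$$g(d)=d'Qd/\lambda+\sum_jg_j(d_j) \tag{5}$$

with closed convex functions $g_j$.

### C. Approximate minimization of the surrogate

Let $\alpha_t=\lambda t/(16L)$ and $A_t=\alpha_1+\dots+\alpha_t$. Let $T$ be the first index with $A_T\ge L^7$. Then $A_T\le2L^7$ and $T=O(L^6\varepsilon^{-1/2})$.

**Procedure INNER.** Start with $z^0=d^0=0$ and $w=w^0=e/n$. Let $\bar p$ be an estimate of $p(w)$. For $t=1,\dots,T$:

1. Put $y=(A_{t-1}d^{t-1}+\alpha_tz^{t-1})/A_t$ and define
$$z_j(\omega)=\arg\min_\zeta\Big\{\alpha_t\Big[\frac2\lambda(Qy)_j\zeta+g_j(\zeta)\Big]+\frac{(\zeta-z_j^{t-1})^2}{2\omega}\Big\}.$$
2. While some $j$ has $z_j(w_j)^2>\nu\bar p_jw_j^2$, multiply all such $w_j$ by $1+1/L$, compute an estimate $\tilde p$ of $p(w)$, and replace $\bar p$ by $\max(\bar p,\tilde p)$.
3. Set $w^t=w$, $z_j^t=z_j(w_j)$ and $d^t=(A_{t-1}d^{t-1}+\alpha_tz^t)/A_t$.

For a given $t$, write $\kappa_j^k=1/w_j^k-1/w_j^{k+1}$ for $k<t$, and $\kappa_j^t=1/w_j^t$. Put

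$$U_t=\sum_j\sum_{k=1}^t\Big[\kappa_j^k(z_j^k)^2+\frac{(z_j^k-z_j^{k-1})^2}{2w_j^k}\Big].$$

Choose $i\le T$ maximizing $U_i$, and return

$$d=\frac{A_id^i+A_Td^T}{A_i+A_T},\qquad v=8A_Tw^T.$$

### D. Update rule

Start with $(x,s)=(0,e/n)$, $\eta=0$ and $\Gamma=2\Theta^{10}$. While $\Gamma>\Theta^{-12}$, perform the following round.

1. Form the surrogate and obtain $(d,v)$ from INNER. Let $r$ minimize $f(x+d,\cdot)$.
2. Put $\hat x=x+d/2$ and $\hat s=\min\{(s+r)/2,\ 2s+v\}$.
3. If $f(\hat x,\hat s)\le-\Gamma/10$, replace $(x,s)$ by $(x^+,s^+)=(1-\tau)(x,s)+\tau(\hat x,\hat s)$ and multiply $\Gamma$ by $1-\tau/20$. Otherwise keep $(x,s)$, add $7\theta$ to $\eta$, and halve $\Gamma$.

Finally, take one proximal gradient step of length $\Theta^{-11}$ from $x$ for the function $F(x)+\frac\lambda2\sum_jx_j^2/s_j$, with the $\chi_j$ as its nonsmooth part. Return the result $\bar x$.

## III. CONVERGENCE

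**Assumption 1.** Every price computation returns an estimate in the sense of Definition 1.

Theorem 3 removes this assumption. We begin with eight lemmas.

**Lemma 1.** Let $\mathcal R(\tilde w,w)=P(\tilde w)-P(w)-p(w)'(\tilde w-w)$, and let $\omega>0$ be a vector.

(a) $\mathcal R(\tilde w,w)\ge\|V(\tilde w)-V(w)\|_F^2$.

(b) If $\|S(\tilde w-w)\|\le1$, then $\mathcal R(\tilde w,w)\le\|S(\omega)\|\sum_jp_j(w)(\tilde w_j-w_j)^2/\omega_j$.

(c) $Q\preceq\|S(\omega)\|\operatorname{diag}(\omega)^{-1}$, and $\sum_j\omega_j\|Yq_j\|^2\le\|S(\omega)\|\,\|Y\|_F^2$ for every matrix $Y$.

*Proof.* For (c), the matrices $\operatorname{diag}(\omega)^{1/2}Q\operatorname{diag}(\omega)^{1/2}$ and $S(\omega)$ have the same norm, and the sum equals $\operatorname{tr}(YS(\omega)Y')$.

For (a), expand both sides in eigenbases of $S(w)$ and $S(\tilde w)$. Each side is a sum over pairs of eigenvalues, weighted by the squared inner products of the eigenvectors. The terms compare by the scalar inequality $\exp(t)-1-t\ge(\exp(t/2)-1)^2$.

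For (b), put $X=S(\tilde w-w)$. The Golden–Thompson inequality and $\exp X\preceq I+X+X^2$ give $\mathcal R\le\operatorname{tr}(X^2\exp S(w))$. By (c),
$$X^2\preceq\|S(\omega)\|\sum_j\frac{(\tilde w_j-w_j)^2}{\omega_j}\,q_jq_j'.\qquad∎$$

**Lemma 2.** If $w>0$ and $\|S(w)\|\le2L$, an estimate of $p(w)$ can be computed with $L^{O(1)}$ products with $Q$, with failure probability at most $\Theta^{-2}$.

*Proof.* Put $W=\operatorname{diag}(w)$, $M=W^{1/2}QW^{1/2}$ and $\psi(t)=(\exp(t)-1)/t$. The exponential series gives
$$p_j(w)=1+\big(QW^{1/2}\psi(M)W^{1/2}Q\big)_{jj}.$$
The function $\sqrt\psi$ is at least $1$ on $[0,2L]$. Within distance $1$ of this interval it is analytic and bounded by $\exp(O(L))$. Its Chebyshev truncation $\pi$ of degree $O(L^2)$ therefore satisfies $|\pi^2/\psi-1|\le\theta/3$ on the interval.

For a standard Gaussian vector $\xi$, entry $j$ of $QW^{1/2}\pi(M)\xi$ is a centered Gaussian with variance $(1\pm\theta/3)(p_j-1)$. Average the squares of $O(L/\theta^2)$ independent samples and add $1$. The chi-square tail bound and a union bound over $j$ finish the proof. ∎

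**Lemma 3.** The set $\mathcal S=\{J\le\Theta^3\}$ contains the initial point. On this set,
$$\Theta^{-10}\le s_j\le L,\quad |x_j|\le\Theta^6,\quad J\ge-\Theta^{10},\quad P(\phi(s))\le\Theta^{10},\quad \|S(s)\|,\|S(\phi(s))\|\le L.$$
A surrogate formed at a point of $\mathcal S$ has $g(0)\le0$ and $g\ge-\Theta^{12}$.

*Proof.* Initially $J\le n^2L^2+3n\le\Theta^3$. On $\mathcal S$, put $m=\max\{1,\|S(\phi(s))\|\}$, so that $s_j\le m$. We have
$$J\ge\sum_j\big(x_j^2/s_j-2\Theta^4|x_j|\big)+\sum_jL^2/s_j+P(\phi(s)).$$
Each term of the first sum is at least $-\Theta^8m$. Hence $\exp(m-1)\le P\le\Theta^3+\Theta^9m$, which forces $m\le10\ln\Theta$. The same display now gives the bounds on $s,x,J$ and $P$, and (4) gives the bound on $S(s)$.

Finally, $g(0)\le f(x,s)=0$. Since $p(\phi(s))'\phi(s)\le L\Theta^{10}$, we also have $g\ge-2n\Theta^{10}-\Theta^3-2L\Theta^{10}\ge-\Theta^{12}$. ∎

**Lemma 4.** Suppose that $g$ has the form (5), $g(0)\le0$ and $g\ge-\Theta^{12}$. Then each step of INNER makes at most $L^2$ passes through its loop, and $\|S(v)\|\le16L^8$. For every $u$ and every $\omega>0$,
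$$g(d)+\sum_j\frac{d_j^2}{v_j}\le g(u)+\frac{128}{L^3}\,\mathcal N^2+\nu n,\qquad\text{where }\ \mathcal N^2=\|S(\omega)\|\sum_j\frac{u_j^2}{\omega_j}.$$

*Proof.* **Basic inequality.** Suppose that $\|S(w^k)\|\le2L$ for $k\le t$, and write $\|z\|_k^2=\sum_jz_j^2/w_j^k$. At step $k$ we have $d^k-y=(\alpha_k/A_k)(z^k-z^{k-1})$. Since $\alpha_k^2/A_k\le\lambda/(8L)$, Lemma 1(c) gives
$$\frac{A_k}\lambda(d^k-y)'Q(d^k-y)\le\tfrac14\|z^k-z^{k-1}\|_k^2.$$
Expand the quadratic part of $g$ at $y$, and use convexity and the optimality of $z^k$. This gives
$$A_kg(d^k)\le A_{k-1}g(d^{k-1})+\alpha_kg(u)+\tfrac12\|u-z^{k-1}\|_k^2-\tfrac12\|u-z^k\|_k^2-\tfrac14\|z^k-z^{k-1}\|_k^2.$$
Summation by parts yields
$$2A_t\big(g(d^t)-g(u)\big)+U_t\le2\sum_ju_j\sum_{k=1}^t\kappa_j^kz_j^k. \tag{6}$$

**Growth of the weights.** Consider a pass that starts with $\|S(w)\|\le L$ and adds $\Delta w$ to $w$. By Lemma 1(b) with $\omega=w$, it increases $P$ by at most $2p(w)'\Delta w\le4\bar p'\Delta w$.

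Suppose that $w_j$ is raised during step $k$. Let $w_j^-\ge w_j^k/2$ be its value before the last such increase. The number $\bar p_j$ never decreases, and the proximal displacement $|z_j(\cdot)-z_j^{k-1}|$ is nondecreasing in its argument. Thus every pass of step $k$ that raises $w_j$ has
$$\nu\bar p_j\le\frac{z_j(w_j^-)^2}{(w_j^-)^2}\le8\,\frac{(z_j^{k-1})^2+(z_j^k-z_j^{k-1})^2}{(w_j^k)^2}.$$
The quotient $(w_j^k-w_j^{k-1})/(w_j^k)^2$ is at most $\kappa_j^{k-1}$ and at most $1/w_j^k$. Summing gives
$$\nu\big(P(w^t)-P(w^0)\big)\le64U_t. \tag{7}$$

Neither (6) nor (7) uses the exit condition of the loop. Both therefore hold if step $t$ is completed immediately after any pass, provided that all passes so far began with $\|S(w)\|\le L$. Taking $u=0$ gives $U_t\le2A_T\Theta^{12}$. Hence $P(w)\le\Theta^{27}$, and again $\|S(w)\|\le L$. By induction this bound always holds, which proves the bound on $S(v)$.

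Within one step, the set of raised coordinates only shrinks. Some coordinate is therefore raised in every pass. It stays in $[1/n,L]$, so there are at most $L^2$ passes.

**Maximal prices.** Let $V_0,V_1,\dots$ be the matrices $V(w)$ at the successive price computations up to step $t$. There are fewer than $\Theta$ of them. The weights increase, so Lemma 1(a) bounds $\|V_l-V_k\|_F^2$ by the increase of $P$ between computations $k$ and $l$.

Each $V_l-V_0$ is a sum of increments $\Delta_{\mathcal I}V$ over dyadic intervals $\mathcal I$ of distinct lengths. There are $\ell\le1+\log_2\Theta$ possible lengths, so
$$\max_l\|V_lq_j\|^2\le(\ell+1)\Big(\|V_0q_j\|^2+\sum_{\mathcal I}\|(\Delta_{\mathcal I}V)q_j\|^2\Big),$$
where the sum is over all dyadic intervals. For each length, the squared Frobenius norms sum to at most $P(w^t)$. Lemma 1(c) now gives
$$\sum_j\omega_j\bar p_j\le L^2\|S(\omega)\|\,P(w^t). \tag{8}$$

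**Conclusion.** The exit condition gives $|z_j^k|\le w_j^k\sqrt{\nu\bar p_j}$. Also $\sum_k\kappa_j^kw_j^k\le1+\ln(nL)\le L$. By Cauchy–Schwarz and (8), the right side of (6) is at most
$$2L^2\mathcal N\sqrt{\nu P(w^t)}\le128L^4\mathcal N^2+\nu P(w^t)/128.$$
Together with (7) and $P(w^0)\le3n$, this gives
$$2A_t\big(g(d^t)-g(u)\big)+U_t/2\le128L^4\mathcal N^2+\nu n.$$
Add the cases $t=i$ and $t=T$, and use convexity:
$$g(d)-g(u)+\frac{U_i}{8A_T}\le\frac{128L^4\mathcal N^2+\nu n}{A_T}.$$
The vector $d$ is a convex combination of the $z^t$, and $\|z^t\|_T^2\le\|z^t\|_t^2\le U_t\le U_i$. Therefore $\sum_jd_j^2/v_j\le U_i/(8A_T)$. ∎

Inexact prices prevent us from driving $J$ to its minimum. We use a progress measure that tolerates them.

**Definition 2 (Gap with friction).** For $(x,s)\in\mathcal S$, write $p=p(\phi(s))$ and $V=V(\phi(s))$. Put
$$J_\eta(y,r\,|\,s)=J(y,r)+\eta\,p'|r-s|,\qquad G_\eta(x,s)=J(x,s)-\min_{y,r}J_\eta(y,r\,|\,s).$$
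By Lemma 3, the minimum is attained in $\mathcal S$. Symbols such as $p^*$ and $V^+$ refer to $\phi(s^*)$ and $\phi(s^+)$.

**Lemma 5.** Let $\eta\le1$ and $G=G_\eta(x,s)$, and let $(x^*,s^*)$ attain the minimum. Then
$$\sum_jp_j\frac{(s_j-s_j^*)^2}{s_j+s_j^*}\le12LG,\qquad\sum_j\frac{(x_j-x_j^*)^2}{s_j+s_j^*}\le42LG.$$
Moreover, $\|V(\phi(r))-V^*\|_F^2\le G$ whenever $J_\eta(y,r\,|\,s)\le J(x,s)$.

*Proof.* Such a point $(y,r)$ lies in $\mathcal S$. Put $\rho_j=x_j^*/s_j^*$. By optimality, the excess of $J_\eta(y,r\,|\,s)$ over the minimum is at least the first-order Taylor remainder of its differentiable part. Lemma 1(a) and (4) give
$$\sum_j\frac{(y_j-\rho_jr_j)^2}{r_j}+\|V(\phi(r))-V^*\|_F^2+\frac1{4L}\sum_jp_j^*\frac{(r_j-s_j^*)^2}{r_j+s_j^*}\le G. \tag{9}$$
This proves the last assertion.

Now take $(y,r)=(x,s)$. We have $p_j\le2p_j^*+2\|(V-V^*)q_j\|^2$. By (9) and Lemma 1(c) with $\omega=s+s^*$, the first sum in the statement is at most $8LG+4LG$.

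Stationarity in $s_j^*$ gives $\rho_j^2\le2p_j^*+p_j$. Write $x_j-x_j^*=(x_j-\rho_js_j)+\rho_j(s_j-s_j^*)$. The second sum is then at most $2G+2(8L+12L)G$. ∎

**Lemma 6.** Let $\eta\le1$ and $\gamma\ge0$, and suppose that $J_\eta(x^+,s^+\,|\,s)\le J(x,s)-\gamma$. Then $G=G_\eta(x,s)$ and $G^+=G_\eta(x^+,s^+)$ satisfy
$$G^+\le G-\gamma+16\eta L(G+G^+).$$

*Proof.* Let $(y,r)$ attain the minimum defining $G^+$. The definition of $G$ and the triangle inequality give
$$J(y,r)\ge J(x,s)-G-\eta p'|r-s^+|-\eta p'|s^+-s|.$$
Hence $G^+\le G-\gamma+\eta(p-p^+)'|r-s^+|$.

Put $m_j=\|(V-V^+)q_j\|$, so that $p_j-p_j^+\le2m_j\sqrt{p_j^+}+m_j^2$. Lemmas 5 and 1(c) give
$$(p-p^+)'|r-s^+|\le\sum_jp_j^+\frac{(r_j-s_j^+)^2}{r_j+s_j^+}+2\sum_jm_j^2(r_j+s_j^+)\le12LG^++4L\|V-V^+\|_F^2.$$
By Lemma 5, both $V$ and $V^+$ are within $\sqrt G$ of $V^*$. Thus $\|V-V^+\|_F^2\le4G$. ∎

**Lemma 7.** A round started in $\mathcal S$ with $\eta+7\theta\le1$ satisfies
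$$f(\hat x,\hat s)\le-\tfrac14G_{\eta+7\theta}(x,s)+\nu n,\qquad J_\eta(x^+,s^+\,|\,s)\le J(x,s)+\tau f(\hat x,\hat s).$$

*Proof.* For $\sigma$ in the range of (4), the difference $c_j(\sigma)-p_j(\phi(\sigma)-\phi(s_j))$ lies between $\eta p_j|\sigma-s_j|$ and $(\eta+7\theta)p_j|\sigma-s_j|$. For $r$ in that range it follows that
$$J_\eta(y,r\,|\,s)-\mathcal R(\phi(r),\phi(s))\le J(x,s)+f(y,r)\le J_{\eta+7\theta}(y,r\,|\,s). \tag{10}$$

Let $G=G_{\eta+7\theta}(x,s)$, with minimizer $(x^*,s^*)$. By (10), $g(x^*-x)\le-G$. Apply Lemma 4 with $u=x^*-x$ and $\omega=s+s^*$. Lemma 5 gives $\mathcal N^2\le84L^2G$, so
$$g(d)+\sum_jd_j^2/v_j\le-G/2+\nu n.$$

Now let $r$ be the vector chosen in the round. For coordinates with $\hat s_j=(s_j+r_j)/2$ we use convexity. For the other coordinates, $c_j(\hat s_j)\le c_j(r_j)/2$, because $c_j$ is convex, vanishes at $s_j$ and increases beyond it. For these coordinates Cauchy–Schwarz also gives
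$$\frac{(x_j+d_j/2)^2+L^2}{2s_j+v_j}\le\frac{x_j^2+L^2}{2s_j}+\frac{d_j^2}{4v_j}.$$
Consequently $f(\hat x,\hat s)\le\frac12g(d)+\frac14\sum_jd_j^2/v_j$, which proves the first claim.

For the second claim, put $\omega=2s+v$ and $\Xi=\sum_jp_j(\hat s_j-s_j)^2/\omega_j$. We have $s/2\le\hat s\le\omega$ and $\|S(\omega)\|\le18L^8$. By (4), $f$ is strongly convex along the segment from $(x,s)$ to $(\hat x,\hat s)$, with modulus $\Xi/(4L)$. Therefore
$$f(x^+,s^+)\le\tau f(\hat x,\hat s)-\frac{\tau(1-\tau)\Xi}{8L}.$$
Also $|\phi(s^+)-\phi(s)|\le2\tau|\hat s-s|\le2\tau\omega$. Lemma 1(b) applies and gives
$$\mathcal R(\phi(s^+),\phi(s))\le72L^8\tau^2\Xi\le\frac{\tau(1-\tau)\Xi}{8L}.$$
The left inequality in (10) finishes the proof. ∎

The last lemma turns an approximate balance into an exact identity without losing semidefiniteness.

**Lemma 8.** Let $H\succeq0$ and $h=He$. Suppose that $H\preceq2L\operatorname{diag}(h)$ and $1\le h_j\le\Theta^{11}$. For every vector $a$ with $h/2\le a\le2h$, there is $R\succeq0$ with
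$$(H\circ R)e=a,\qquad R_{jj}\le32000L^3.$$

*Proof.* The set $\{(H\circ R)e:R\succeq0,\ R_{jj}\le1\}$ is compact and convex and contains $0$. Let $m\ge0$ be the value of its support function at a vector $t$. By separation, it suffices to prove $t'a\le32000L^3m$.

We may assume that $t'a>0$. Put $\mu=\sum_j|t_j|h_j$. Then $t'a\le2\mu$, and the positive $t_j$ contribute at least $\mu/5$ to $\mu$. Those below $\mu/(10n\Theta^{11})$ contribute at most $\mu/10$, and the others lie in at most $L$ dyadic classes. Hence some class $\mathcal A=\{j:\sigma<t_j\le2\sigma\}$ has
$$\mu_0:=\sum_{j\in\mathcal A}t_jh_j\ge\frac{\mu}{10L}.$$

Let $y$ be supported on $\mathcal A$, with $|y|\le e$. On $\mathcal A\times\mathcal A$ put $R_{jl}=2\sigma y_jy_l/(t_j+t_l)$, and put $R_{jl}=0$ elsewhere. This scaled Cauchy matrix is semidefinite and has diagonal at most $1$. By symmetry, $t'(H\circ R)e=\sigma y'Hy$, so $\sigma y'Hy\le m$.

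Write $\|y\|_H^2=y'Hy$, and let a set subscript denote restriction of a vector to that set. Put $\mathcal B=\{j:|t_j|\le2\sigma\}$, with complement $\mathcal C$. The preceding paragraph and the upper bound on $H$ give
$$\|e_{\mathcal A}\|_H^2\le m/\sigma,\quad\|t_{\mathcal A}\|_H^2\le4\sigma m,\quad\|t_{\mathcal B}\|_H^2\le4L\sigma\mu,\quad\|e_{\mathcal C}\|_H^2\le L\mu/\sigma.$$

Now test with $R=yy'/4$, where $y=e_{\mathcal A}+\gamma e_{\mathcal B}$ and $0\le\gamma\le1$. Using $He_{\mathcal B}=h-He_{\mathcal C}$ and Cauchy–Schwarz,
$$4m\ge(t_{\mathcal A}+\gamma t_{\mathcal B})'H(e_{\mathcal A}+\gamma e_{\mathcal B})\ge-2m+\gamma\big(\mu_0-4\sqrt{L\mu m}\big)-3\gamma^2L\mu.$$
Thus $\gamma\mu_0\le8m+5\gamma^2L\mu$. The choice $\gamma=\mu_0/(10L\mu)$ gives
$$m\ge\frac{\mu_0^2}{160L\mu}\ge\frac{\mu}{16000L^3}.\qquad∎$$

The result now follows in three steps.

**Theorem 1.** Under Assumption 1, the algorithm stops after $O(L^{11})$ rounds. Throughout, $J$ is nonincreasing, $\eta\le7\theta L$ and $G_\eta(x,s)\le\Gamma$.

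*Proof.* The number $\Gamma$ is halved at most $L$ times, and each other round multiplies it by $1-\tau/20$. This bounds $\eta$ and the number of rounds. Lemma 3 gives $G_0\le\Gamma$ initially.

If a round does not move, Lemma 7 gives $G_{\eta+7\theta}\le0.4\Gamma+4\nu n\le\Gamma/2$.

If a round moves, Lemma 7 shows that $J$ decreases and that Lemma 6 applies with $\gamma=\tau\Gamma/10$. Since $16\eta L\le112\tau/L$,
$$G^+\le\frac{1+16\eta L-\tau/10}{1-16\eta L}\,\Gamma\le(1-\tau/20)\Gamma.\qquad∎$$

**Theorem 2.** Under Assumption 1, there is a vector $\Delta_1$ with $\|\Delta_1\|\le1$ such that, for every $j$,
$$0\in(Q\bar x-b-\Delta_1)_j+\lambda\bar x_j/s_j+\partial\chi_j(\bar x_j). \tag{11}$$
Moreover, $a_j=(\bar x_j^2+L^2)/s_j$ and $h_j=\phi(s_j)p_j$ satisfy $h_j/2\le a_j\le2h_j$.

*Proof.* Let $\Psi(x)=\frac12x'Qx-b'x+\frac\lambda2\sum_jx_j^2/s_j$. Its Hessian lies between $0$ and $\Theta^{11}I$. The final step lowers $\Psi+\sum_j\chi_j$ by at least $\Theta^{11}\|\bar x-x\|^2/2$. By Theorem 1, this decrease is at most $\Theta^{-12}$. The optimality condition of the step is (11), with
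$$\Delta_1=\nabla\Psi(\bar x)-\nabla\Psi(x)-\Theta^{11}(\bar x-x),\qquad\|\Delta_1\|\le\Theta^{11}\|\bar x-x\|\le1.$$

The step keeps $s$ and does not increase $J$, so $G_\eta(\bar x,s)\le\Theta^{-12}$. Replace a single $s_j$ by $(1+t)s_j$, where $t=\pm L^{-2}$. By Lemma 1(b) with $\omega=\phi(s)$, the function $J_\eta(\bar x,\cdot\,|\,s)$ increases by at most
$$t(h_j-a_j)+O(|t|/L)(a_j+h_j).$$
This quantity must be at least $-\Theta^{-12}$ for both signs of $t$. Hence
$$|a_j-h_j|\le O(1/L)(a_j+h_j)+L^2\Theta^{-12}.$$
Since $a_j\ge L$, the claim follows. ∎

**Theorem 3 (Main theorem).** Consider any cost (2), and let $0<\varepsilon,\delta\le1/2$. With probability at least $1-\delta$, the algorithm stops after
$$O\big(\varepsilon^{-1/2}\log^{c}(n/(\varepsilon\delta))\big)$$
products with $Q$, where $c$ is an absolute constant, and its output is an exact minimizer of (2) for data $Q+E$ and $b+\Delta b$ satisfying (3).

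*Proof.* As long as no estimate has failed, the hypothesis of Lemma 2 holds. By Lemma 4 and Theorem 1, the number of estimates and inner steps is $O(L^{19}\varepsilon^{-1/2})\le\Theta$. Assumption 1 therefore holds with probability at least $1-1/\Theta\ge1-\delta$, and the stated count follows.

Put $w=\phi(s)$, $W=\operatorname{diag}(w)$, $M=W^{1/2}QW^{1/2}$, $Z=\exp M$ and $H=M\circ Z$. Then $H\succeq0$ and
$$(He)_j=(MZ)_{jj}=w_jp_j=h_j.$$
Theorem 2 and Lemma 3 give $1\le h_j\le\Theta^{11}$. The inequality $\exp(t)\le1+t\exp(t)$ gives $Z_{jj}\le1+h_j\le2h_j$. Since $(LI-M)\circ Z\succeq0$, we obtain $H\preceq2L\operatorname{diag}(h)$. Take $R$ from Lemma 8, for the vector $a$ of Theorem 2.

Let $\xi_j=(\bar x_j^2+L^2)^{1/2}$, and define
$$Y_{jl}=\frac{\sqrt{w_jw_l}\,Z_{jl}R_{jl}}{\xi_j\xi_l},\qquad C_{jl}=L^{-4}\,\frac{\bar x_j}{\xi_j}\,Y_{jl}\,\frac{\bar x_l}{\xi_l}.$$
Both matrices are semidefinite. Also $Y_{jj}\le(w_j/s_j)(2h_j/a_j)R_{jj}\le8R_{jj}\le L^4$, so $C_{jj}\le1$.

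The identity $(H\circ R)e=a$ says that $\sum_lQ_{jl}Y_{jl}\xi_l=\xi_j/s_j$. Since $\bar x_l^2/\xi_l=\xi_l-L^2/\xi_l$,
$$\varepsilon\big((Q\circ C)\bar x\big)_j=\frac{\lambda\bar x_j}{s_j}-(\Delta_2)_j,\qquad(\Delta_2)_j=\lambda\frac{\bar x_j}{\xi_j}\sum_lQ_{jl}Y_{jl}\frac{L^2}{\xi_l}.$$
Here $|(\Delta_2)_j|\le nL$, because $|Q_{jl}|\le1$, $|Y_{jl}|\le L^4$ and $\xi_l\ge L$.

Substitution in (11) gives the KT conditions for $Q+\varepsilon Q\circ C$ and $\Delta b=\Delta_1-\Delta_2$. The perturbed cost is convex, so $\bar x$ minimizes it. Finally, $|\Delta b_j|\le1+nL\le\delta\Theta^2$, which completes (3). ∎

## IV. APPLICATIONS

### A. Support vector machines

Apply Theorem 3 to (1), with $\delta$ divided by $(1+\max_jK_{jj})^{1/2}$. Put $\tilde K=K+DED$. Then $\tilde K\succeq0$ is again a kernel matrix, and
$$|\tilde K-K|\le\varepsilon\,|K+ee'+I/\beta|.$$
The output is the exact dual solution, with its exact set of support vectors, of the SVM with kernel $\tilde K$, the same labels, the same $\beta$, and required margins in $[1-\delta,1+\delta]$.

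The bound on the number of kernel products does not depend on $\beta$ or on the separation of the classes. It depends only polylogarithmically on the number of points and on $\max_jK_{jj}$. The hinge loss with a regularized bias is handled in the same way, with $Q=D(K+ee')D$ and $0\le u\le\beta e$.

### B. Linear systems

With $\chi_j=0$, the output satisfies
$$|Q\bar x-b|\le\varepsilon|Q||\bar x|+|\Delta b|.$$
If $b$ has no zero entry, choose $\delta$ so small that $|\Delta b|\le\varepsilon|b|$. The Oettli–Prager backward error [4] is then at most $\varepsilon$. The extra cost is polylogarithmic in the range of the numbers $|b_j|/\sqrt{Q_{jj}}$.

### C. Optimality of the exponent

Braverman et al. [16] show that randomized algorithms need $n/\mathrm{polylog}(n)$ products to solve positive definite systems of order $n$ and condition number $O(n^2)$ to inverse polynomial accuracy. Given such a matrix $Q_0\preceq I$, consider
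$$Q=\begin{pmatrix}I&Q_0-I\\Q_0-I&I\end{pmatrix}.$$
It is orthogonally similar to $Q_0\oplus(2I-Q_0)$, and its diagonal reveals nothing about $Q_0$. One product with $Q$ costs two products with $Q_0$.

If $\varepsilon$ and $\delta$ are small multiples of $n^{-2}$, a solution satisfying (3) halves the residual. Hence $O(\log n)$ calls solve the original system. It follows that (3) cannot be achieved with $\varepsilon^{-\alpha}\,\mathrm{polylog}(n/(\varepsilon\delta))$ products for any $\alpha<1/2$.

## V. CONCLUSION

Optimizing a solution together with its separable surrogate gives a finite-time form of the KT conditions. After about $\varepsilon^{-1/2}$ simultaneous updates, they hold exactly for a convex program that is entrywise close to the given one, whatever its conditioning.

The logarithmic factors are large, and no claim of practical speed or floating-point stability is made. The matrix $C$ is proved to exist but is not computed. Nonsymmetric systems and the equality constraint of the SVM with an unregularized bias are not treated.
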